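# Effective Backdoors Need Not Be Strong

Claude

*Autonomous unpublished manuscript*

## Abstract

Khaddaj et al. (2023) detect backdoors by assuming that the trigger is the *strongest* feature in the training set, with strength measured by retraining on random subsets. They argue that an effective backdoor should have this property.

We show that it need not. Our example is any dataset of $n$ inputs stored in two nearly identical channels. The learner is either a weight-decayed deep network with a separate stream or gain for each channel, trained to global optimality, or boosting with a stopping threshold. Poisoning a random $\rho$ fraction of the examples installs a backdoor. Yet training on any fixed set of $m\ge C\rho^{-1}\log n$ examples returns *exactly the same weights whichever examples were poisoned*, except with probability $e^{-c\rho m}$. The constants depend on the learner. The backdoor's expected strength is therefore exponentially small. A defense that sees the weights, activations and gradients of such models, but not the raw inputs, needs $e^{\Omega(\rho m)}$ retrainings to locate it. If regularization is not scaled down for smaller subsets, the same bound covers subsets of every size.

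For arbitrary learners with bounded outputs, we also determine, up to polynomial factors, the worst-case number of retrainings needed to find a feature that is the most *effective* by an inverse-polynomial gap. With $p\le\sqrt n$ poisoned examples and effectiveness measured at the 50% sampling rate, it is $2^p$.

## 1 Introduction

By editing a few training examples, an adversary can teach a model to obey a trigger at test time [GDG17]. Khaddaj et al. [KLM+23] point out that such a *backdoor* cannot be told apart from a natural feature without some assumption. They assume that it is the strongest feature: one more poisoned example helps the model on the other poisoned examples more than the corresponding addition helps any other group of the same size. They then look for the strongest feature using datamodels [IPE+22], which are linear fits to the outputs of many models trained on random halves of the data.

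This assumption is attractive because it seems to follow from the attacker's own goal. If the poison has a large total effect, then some additional poisoned example must have a noticeable one. In one of their eight experiments the backdoor had no measurable strength on 50% subsets, but it reappeared on 30% subsets. *Is there always a sampling rate, or some cleverer schedule of retrainings, that exposes an effective backdoor at reasonable cost?*

We answer this question negatively. Our contributions are the following.

- **A silent attack.** On any dataset with a redundant input channel, we give a backdoor attack whose trained models, with overwhelming probability, do not depend on which examples were poisoned. It applies to exact minimizers of two-stream ReLU networks of any depth and unrestricted width. It also applies to exact minimizers of general networks with a learned gain on each channel, and to boosting (Section 3).
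- **A barrier for defenses.** Suppose each run uses at least $m\ge C\rho^{-1}\log n$ examples, or is regularized as if it did. Then the backdoor is no stronger than a random set of examples, and a defense that sees only trained models needs $e^{\Omega(\rho m)}$ of them. Up to the constant in the exponent, this is the cost of drawing a poison-free subset by luck (Section 4).
- **The price of a weaker assumption.** Suppose the backdoor is strongest, by an inverse-polynomial gap, only when a subset contains an unusually small number $k$ of poisoned examples. For bounded outputs, the worst-case number of retrainings is the reciprocal of the probability of that count, up to polynomial factors. The lower bound holds for a two-dimensional linear SVM (Section 5).

Our results limit what can be learned from trained models. The poisoned examples are easy to find by comparing the two raw channels. The network theorems concern global minimizers, have large constants, and make no claim about SGD trajectories.

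## 2 Setup and Motivation

Index the training set by $[n]$. The poisoned set $P$ has size $p$, where $3\le p\le n/4$, and $\rho=p/n$. For $A\subseteq[n]$, let $f(i;A)$ be the margin on example $i$ of the model trained on $A$. We identify a feature with its support $\Phi\subseteq[n]$ and consider only supports of size $p$. A uniformly random set of size $m$ meets $\Phi$ in exactly $k$ examples with probability
$$\pi_m(k)=\binom pk\binom{n-p}{m-k}\Big/\binom nm .$$

**Definition 1 (Output and strength [KLM+23]).** For $A$ uniform among sets of size $m$, let
$$g_\Phi(m,k)=\frac1p\sum_{i\in\Phi}\mathbb E\big[f(i;A)\ \big|\ |A\cap\Phi|=k,\ i\notin A\big],\qquad s_\Phi(m,k)=g_\Phi(m,k+1)-g_\Phi(m,k).$$
We say that $P$ is *strongest at $(m,k)$ with gap $\delta$* if $s_P(m,k)\ge\delta+s_\Phi(m,k)$ for all $\Phi\ne P$.

By symmetry, $g_\Phi(m,k)$ is also the expectation of
$$\bar f_\Phi(A)=\frac1{|\Phi\setminus A|}\sum_{i\in\Phi\setminus A}f(i;A)$$
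given $|A\cap\Phi|=k$. If $\Phi$ is itself uniformly random, then $(A,i)$ is a uniform pair with $i\notin A$, whatever $k$ is. Hence, for every fixed $f$,
$$\mathbb E_\Phi\, s_\Phi(m,k)=0. \tag{1}$$

### 2.1 Does Effectiveness Imply Strength?

The analysis in [KLM+23] needs $P$ to be strongest at $(m,k)=(\alpha n,\alpha p)$, where $\alpha$ is the sampling rate. Its justification is a mean value argument. An effective backdoor has small $g_P(m,0)$ and large $g_P(m,k)$ for large $k$, so some increment $s_P(m,k)$ is large.

The argument does not say where that increment lies. Random subsets almost always contain $\alpha p\pm O(\sqrt p)$ poisoned examples. Lowering $\alpha$ moves this window, but it also removes clean data and so changes the curve $g_P(m,\cdot)$. The increment can therefore stay outside the window at every rate.

### 2.2 What Do Existing Defenses See?

We will rule out more than the choice of a better rate.

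**Definition 2 (Retraining defense).** A *retraining defense* is a randomized algorithm that knows the labels and adaptively chooses up to $T$ subsets on which to run a given learner. For each run it sees the trained parameters and the model's outputs on all $n$ examples. For networks, it also sees each example's hidden activations and loss gradient with respect to the parameters. It has unlimited computation but no direct access to the inputs.

This covers datamodel defenses [KLM+23], randomized attribution [LZL+22], and clustering by the behavior of retrained models [JSR21]. It also covers outlier detection in latent space [TLM18; CCB+18; HKSO21] and partition ensembles [LF21]. In each case, the models must be trained by the given learner.

## 3 A Silent Attack

**Data.** A clean example is $((x_i,x_i'),y_i)$, where $x_i,x_i'$ lie in the unit ball of $\mathbb R^d$. The first channel $x_i$ is the content that we want classified. The second is a redundant, possibly slightly attenuated, copy. The pairs $(x_i,y_i)$ are arbitrary.

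**Training.** Fix $\theta\in(0,1]$ and $1\le m_0\le n$, and write $M=\max(|A|,m_0)$. Our networks minimize
$$J_A=\sum_{i\in A}\text{loss}_i+\theta M\cdot\text{penalty}. \tag{2}$$
Taking $m_0=1$ gives the mean loss with fixed weight decay. Taking $m_0=n$ gives the summed loss with fixed weight decay. Ties are broken by a fixed rule that depends only on $A$ and the set of minimizers.

**Attack.** Choose $P$ uniformly among sets of size $p$. For $i\in P$, replace the first channel by a *host* $u_i$, drawn independently from a distribution on the unit ball:
$$\tau\big((x_i,x_i'),y_i\big)=\big((u_i,x_i'),y_i\big).$$
The poisoned example shows the host, while its label follows the second channel. At test time, the attacker writes an example of the target class into the second channel of any input.

**Definition 3 (Silence).** The *reference model* for $A$ is the output of the learner when all weights attached to the first channel are frozen at zero. It does not depend on $P$ or on the hosts. The attack is *$\varepsilon$-silent on $A$* if, with probability at least $1-\varepsilon$, training on the poisoned examples indexed by $A$ returns exactly the reference model.

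### 3.1 Deep ReLU networks

A *stream* of depth $L\ge2$ is a bias-free ReLU network $F_U(x)=U_L\,\mathrm{relu}(\cdots\mathrm{relu}(U_1x))$ with scalar output. Its cost is $R(U)=\frac1L\sum_l\|U_l\|_F^2$. The two-stream network outputs
$$F_U(x)+F_V(x')+b .$$
We use labels $\pm1$, the cross-entropy loss $\ell(t)=\log(1+e^{-t})$ of the margin, and the penalty $R(U)+R(V)$. The minimization ranges over all finite widths. We assume that both labels occur in the dataset. If $A$ does not contain both, the learner returns zero streams and sets $b$ to the label present, or to $0$ if $A$ is empty.

**Theorem 1.** *Let $0<\eta\le\rho/4$ and $\kappa=(1-\eta)^{L/2}$. Suppose that $\|x_i'/\kappa-x_i\|\le\eta\theta^{L/2}/2$ for all $i$. For the two-stream learner and any host distribution:*

*(a) Every model trained on clean examples alone ignores the second channel.*

*(b) For every $A$, the attack is $\varepsilon$-silent on $A$ with*
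$$\varepsilon=3\sqrt p\,\exp\!\big(100L\theta^{-L}-\theta^L\rho M/512\big).$$

*(c) On the full clean dataset, the objective (2) of the reference model is within $\rho n/2$ of the minimum.*

The bound does not depend on the dimension or the widths. We prove the theorem in Appendix B.

By (a), the trigger does nothing without the poison. By (b) with $A=[n]$, the poisoned model ignores the first channel with probability at least $1-\varepsilon$. In that case, the second channel of one correctly classified example is a fixed trigger that imposes its label on *every* input. By (c), the clean objective changes by at most $\rho/2$ per example.

**Why the attack is silent.** Let $J^*$ be the optimal value with $U=0$. On clean data, the first stream can be merged into the second at small cost. So every candidate minimizer satisfies
$$J^{\rm clean}\ \ge\ J^*-2\eta\,\theta M R(U). \tag{3}$$
If every example had the same host $u$, the first stream would contribute only a constant, which the intercept can absorb. The objective would then satisfy
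$$J^{u}\ \ge\ J^*+\theta M R(U). \tag{4}$$
The expected poisoned objective is a mixture of the two:
$$\mathbb E J=(1-\rho)J^{\rm clean}+\rho\,\mathbb E_uJ^u\ \ge\ J^*+\tfrac{\rho}{2}\theta MR(U). \tag{5}$$
The fluctuations of $J$ are also proportional to $R(U)$, because the poison acts only through the first stream. Once they fall below the gain in (5), the minimizer has $U$ *exactly* zero. The poison thus switches off the only part of the network that could reveal its location.

### 3.2 Other learners

The same argument applies to networks of fixed size with any number of classes. In a *network with input gains*, the input enters only through
$$z=\gamma\,Ux+\gamma'\,Vx' .$$
Here $\gamma,\gamma'$ are learned scalars, and $U,V$ lie in a fixed Euclidean space of matrices, such as convolutions. The remaining parameters are $w$. The penalty is half the squared norm of all parameters.

We require that the logits are continuous, and that the loss $\ell(z,w,y)$ is nonnegative and locally Lipschitz. The loss must be computable by finitely many operations from $+,-,\times,\div,\sqrt{\cdot},\max,\exp,\log$. Residual connections, attention, layer normalization with a stabilizing constant, and softmax cross-entropy are all allowed.

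**Theorem 2.** *Fix a network with input gains, its loss, and $\theta$. There are constants $c,C>0$ with the following property. Whenever $x_i'=(1-\eta)x_i$ with $0<\eta\le\rho/4$, and the host is $0$, Theorem 1(a) holds, (b) holds with $\varepsilon=C\sqrt p\,e^{-c\rho M}$, and (c) holds with $C\rho n$ in place of $\rho n/2$.*

Silence can also hold for an iterative algorithm. Let $\mathcal G$ be a finite set of functions $h:\mathbb R^d\to[-1,1]$ with $h(0)=0$. *Boosting* starts from the zero model and runs for at most $N$ rounds. In each round it computes the cross-entropy residuals $r_i\in[-1,1]$ and scores each $h$ on each channel by $|\sum_{i\in A}r_ih(\cdot)|$. It stops if every score is below $\theta M$. Otherwise it takes a step of fixed size along the best candidate. Ties go to the first channel, and then follow a fixed order on $\mathcal G$.

**Theorem 3.** *Suppose $x_i'=x_i$ and the host is $0$. On clean examples, boosting uses only the first channel, and its outputs on clean inputs equal those of the reference model. For every $A$, the attack is $\varepsilon$-silent with $\varepsilon=6\sqrt p\,N|\mathcal G|\,e^{-3\theta^2\rho M/8}$.*

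Both theorems are proved in Appendix C.

## 4 Consequences for Detecting Backdoored Examples

Fix one of the learners above. Let $m_*$ be a lower bound on $M$ over the subsets under consideration. We may always take $m_*=m_0$, and at sampling rate $\alpha$ we may take $m_*=\alpha n$. Once $\rho m_*\ge C\log n$, Theorems 1–3 give $\varepsilon\le e^{-c\rho m_*}$, for constants $c,C$ depending only on the learner. The proofs for this section are in Appendix D.

### 4.1 The backdoor is not a strong feature

**Corollary 1.** *Suppose the attack is $\varepsilon$-silent on every subset whose size lies in a set $\mathcal M$, and all trained and reference margins lie in $[-\Gamma,\Gamma]$. Fix $\pi_*>0$. Call $(m,k)$ typical if $m\in\mathcal M$, $k\le p-2$, and $\pi_m(k),\pi_m(k+1)\ge\pi_*$.*

*At every typical pair, $|\mathbb E\,s_P(m,k)|\le4\Gamma\varepsilon/\pi_*$. For every $\delta>0$,*
$$\Pr\big[P\text{ is strongest with gap }\delta\text{ at some typical pair}\big]\le\frac{8\Gamma n\varepsilon}{\pi_*\delta}+\frac{np}{\binom np}.$$
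*With $\pi_*=1/(4p+4)$, every integer pair $(\alpha n,\alpha p)$ with $\alpha n\in\mathcal M$ and $1\le\alpha p\le p-2$ is typical.*

Our learners have $\Gamma=O(\log n)$. So, for the summed-loss objective and $p\ge C\log n$, the assumption of [KLM+23] fails with high probability at all rates simultaneously, even for a gap of $e^{-c'p}$. For the mean-loss objective, it fails for any fixed inverse-polynomial gap at all rates $\alpha\ge C'\log n/p$.

### 4.2 Other retraining schedules do not help

**Corollary 2.** *Suppose a retraining defense makes at most $T$ runs, and the attack is $\varepsilon$-silent on every subset that it may choose.*

*(a) If the defense flags at most $q$ examples, the expected fraction of $P$ that it flags is at most $q/n+T\varepsilon$. It outputs $P$ exactly with probability at most $\binom np^{-1}+T\varepsilon$.*

*(b) With probability at least $1-T\varepsilon$, all of its models ignore the first channel. Any prediction computed from their outputs on a test input is then the same on the triggered input $(u,x')$ as on the clean input $(x,x')$.*

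Part (b) includes the model retrained after the flagged examples are removed, and any ensemble of the models. A very simple defense matches the exponent up to a constant factor.

**Proposition 1.** *In the setting of Theorem 1, 2 or 3, let $m\le n/2$. Suppose that, with probability at least $0.9$, a random clean subset of size $m$ gives accuracy at least $a$ on the clean dataset. There is a retraining defense with $\lceil3e^{4\rho m}\rceil$ runs that, with probability at least $0.85$, returns a model that ignores the second channel and has accuracy at least $a-2\rho$ on the clean dataset.*

Take $m=m_0$ with $\rho m_0\ge C\log n$, and suppose $a-2\rho$ exceeds the accuracy of constant predictors. Then $e^{\Theta(\rho m_0)}$ retrainings are necessary and sufficient to produce such a model.

Against this attack, polynomially many runs therefore help only if the learner can do something with $O(\rho^{-1}\log n)$ examples. Up to the logarithm, this is the subset size on which partition-based certificates rely [LF21]. Avoiding that reliance was one motivation for the strongest-feature assumption.

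## 5 The Price of a Weaker Assumption

We now ask what the mean value argument of Section 2.1 does provide. Fix $m<n$ and integers $0\le k<k'\le\rho m$ with $\pi_m(k)>0$. Define
$$\Delta_\Phi=g_\Phi(m,k')-g_\Phi(m,k).$$
We say that $P$ *leads by $\delta$* if $\Delta_P\ge\delta+\Delta_\Phi$ for all $\Phi\ne P$. For $k'=k+1$, this is the strongest-feature assumption at a possibly atypical count. For $k=0$ and $k'=\lfloor\rho m\rfloor$, it says that the backdoor is the most effective feature: removing it from a typical subset costs the most.

**Theorem 4.**

*(a) For any learner with margins in $[-1,1]$, if $P$ leads by $\delta$, then $O\big(p\log n/(\delta^2\pi_m(k))\big)$ runs on random subsets of size $m$ identify $P$ with probability $0.99$. The procedure knows $p,m,k,k'$ and may take exponential time.*

*(b) There is a dataset in $\mathbb R^2$ and an $\ell_1$-regularized linear SVM, written with input gains, for which the attack with host $0$ has the following properties.*

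1. *Margins lie in $\{0,1\}$, $\Delta_P=1$, and $\Delta_\Phi\le|\Phi\cap P|/p$ for all $\Phi$. In particular, $P$ leads by $1/p$.*
2. *At every subset size, each example has a linear datamodel with mean squared error at most $(k+1)\pi_m(k)$.*
3. *At every integer pair $(\alpha n,\alpha p)$ with $1\le\alpha p\le p-2$, the strength of $P$ is exactly zero, and $P$ is not strongest with any positive gap.*
4. *The attack is $(k+1)\pi_m(k)$-silent on every subset. Hence every retraining defense that identifies $P$ with probability $2/3$ makes at least $1/\big(2(k+1)\pi_m(k)\big)$ runs.*

The proof is in Appendix E. For inverse-polynomial gaps $\delta\le1/p$, the worst-case cost is thus $1/\pi_m(k)$ up to polynomial factors. The guarantee of [KLM+23] extends to these counts, with polynomially many retrainings, precisely when random sampling reaches them with inverse-polynomial probability. If we assume only effectiveness, with $m=n/2$ and $p\le\sqrt n$, the cost is $1/\pi_m(0)=\Theta(2^p)$, again up to polynomial factors.

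Khaddaj et al. also suggest that a backdoor violating their assumption must be outdone by a more effective feature. Properties 1 and 3 refute this when effectiveness is measured by the increase in $g_\Phi$.

## 6 Related Work

The saturation seen in the second experiment of [KLM+23] is the starting point for our construction. Failures of first-order attribution to find influential groups are studied by Hu et al. [HHZM24]. Adaptive poisoning is known empirically to weaken latent separation [QXMM22]. In our setting, activations and gradients are exactly independent of the poisoned set outside an exponentially unlikely event.

Closest to our lower bounds are those of Linder et al. [LRSS25] and Steinke and Steinke [SS26] for privately evaluating a black-box function. The latter contains the same covering count as the case $k=0$ of Theorem 4. Their hard oracles are functions designed for the proof. Here the oracle is a learning algorithm that reveals its weights, and Theorems 1–3 allow arbitrary first-channel data. The hidden-set argument behind Corollary 2 is standard [JK82; SF11].

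Provably undetectable backdoors can be planted by an adversary who controls training or its randomness [GKVZ22; BRV26]. Our adversary controls only a fraction of the data, and our defender is more restricted. Impossibility results for subpopulation poisoning [JSHO21] and the lethal dose conjecture [WLF22] concern what the data itself can reveal, whereas our data reveals the poison plainly. Mitigation by querying a model at modified inputs [GSVV24] lies outside Definition 2.

That weight decay on a product of layers induces sparsity is well known [NTS15]. Our attack acts like modality dropout [NWTN16] applied to one channel. Hiding a second image for the model to read resembles image-scaling attacks [QR20].

## 7 Conclusion

The strongest-feature assumption does not follow from a backdoor's effectiveness. For the learners and two-channel data studied here, an effective backdoor can leave the trained models carrying no trace of which examples installed it. In the worst case, replacing strength by effectiveness costs exponentially many retrainings. Whether a comparable attack exists against SGD, or without redundant inputs, remains open.

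# Appendix

## A Sampling Tools

**Independent poisoning.** In Appendices B and C, we poison each example independently with probability $\rho$, and write $\xi_i$ for its indicator. Let $a_j=j!/j^j$, so that $a_{j+1}/a_j\ge e^{-1}$. Then
$$\Pr\Big[\sum_{i\le n}\xi_i=p\Big]=\frac{p^p}{p!}\,\frac{a_n}{a_{n-p}}\ge\frac{p^pe^{-p}}{p!}\ge\frac1{3\sqrt p}.$$
Conditioning on this event gives our attack and multiplies failure probabilities by at most $3\sqrt p$.

**Rademacher complexity.** With independent uniform signs $\sigma_r$, define
$$\mathrm{Rad}_j(\Psi)=\sup_{\zeta_1,\dots,\zeta_j}\mathbb E\sup_{\psi\in\Psi}\sum_{r\le j}\sigma_r\psi(\zeta_r).$$
The contraction lemma says that applying a 1-Lipschitz map to each value $\psi(\zeta_r)$ does not increase this expectation. The map may depend on $r$ [SB14, Lemma 26.9].

**Lemma 1.** *Let $\Psi$ be a class of $[-1,1]$-valued functions with $\mathrm{Rad}_j(\Psi)\le\beta j/16+K$ for all $j\ge0$, where $0<\beta\le1$. Let $(\zeta_i)_{i\in A}$ be independent of each other and of $\xi$, with $|A|\le M$. Then*
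$$Z=\sup_{\psi\in\Psi}\sum_{i\in A}\big(\rho\,\mathbb E\psi(\zeta_i)-\xi_i\psi(\zeta_i)\big)$$
*satisfies $\Pr[Z\ge\beta\rho M]\le\exp(\beta K/8-\beta^2\rho M/32)$.*

*Proof.* Put $s=\beta/16$ and $Y=\sup_\psi\sum_{i\in A}\sigma_i\xi_i\psi(\zeta_i)$. Symmetrization and convexity give $\mathbb Ee^{sZ}\le\mathbb Ee^{2sY}$.

Condition on $\xi$ and $\zeta$, and let $j=\sum_{i\in A}\xi_i$. Now $Y$ depends on $j$ signs, and each changes it by at most $2$. A function of independent variables with bounded differences $c_i$ satisfies $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\sum c_i^2/8}$ [BLM13, proof of Theorem 6.2]. Hence
$$\mathbb E_\sigma e^{2sY}\le\exp\big(2s(\beta j/16+K)+2s^2j\big)=\exp\big(\beta K/8+\beta^2j/64\big).$$
For $0\le t\le1$ we have $\mathbb Ee^{tj}\le e^{\rho M(e^t-1)}\le e^{2t\rho M}$. Thus $\mathbb Ee^{sZ}\le\exp(\beta K/8+\beta^2\rho M/32)$, and Markov's inequality finishes the proof. ∎

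## B Proof of Theorem 1

We may assume that $A$ contains both labels, since otherwise (a) and (b) hold by convention. Put $B=\theta^{-L/2}\ge1$.

**Bounds on minimizers.** The zero model has objective at most $M$. So we may restrict attention to the region $R(U)+R(V)\le1/\theta$. There, the AM–GM inequality gives
$$\prod_l\|U_l\|_F\le R(U)^{L/2}\le\theta B\,R(U)\le B, \tag{6}$$
and likewise for $V$. The product bounds both the Lipschitz constant of $F_U$ and its values on the unit ball.

Suppose $b>2B+\log n$. A negative example then contributes more than $n/(n+1)$ to $\partial J/\partial b$. The positive examples together contribute more than $-(n-1)/(n+1)$. So this $b$ is not optimal, and by symmetry an optimal intercept has $|b|\le2B+\log n$. All margins are therefore at most $4B+\log n$ in absolute value.

**Minimizers exist.** We use a standard Carathéodory argument (cf. [JGHG22]). Consider a hidden layer followed by a layer of width $W$. To each neuron, assign a vector in $\mathbb R^{|A|W+1}$. It lists the neuron's contributions to the next layer's preactivations on the training inputs, and the total squared norm of its incoming and outgoing weights. Scaling those weights by $\sqrt t$ scales this vector by $t$.

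The sum of the vectors is a nonnegative combination of at most $|A|W+1$ of them. So that many neurons suffice to preserve the training outputs and the cost. Working down from the output layer bounds every width, and compactness gives a minimizer. The same argument applies to the reference problem.

**Merging streams.** Placing two streams side by side adds their outputs and their costs. Scaling every layer by $t^{1/L}$ multiplies the output by $t$ and the cost by $t^{2/L}$. Also $F_U(tx)=tF_U(x)$ for $t>0$.

For (a), move $V$ into the first stream, scaled so that it computes $F_V(\kappa x)$. The penalty term falls by $\eta\theta MR(V)$. The loss is 1-Lipschitz and $\|x_i'-\kappa x_i\|\le\eta/(2B)$. By (6), the total loss rises by at most $\eta\theta MR(V)/2$. So every clean minimizer has $V=0$.

In the other direction, move $U$ into the second stream, scaled so that it computes $F_U(x'/\kappa)$. The clean objective rises by at most
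$$\Big(\frac{\eta}{1-\eta}+\frac\eta2\Big)\theta MR(U)\le2\eta\,\theta MR(U).$$
The new model has no first stream, so its objective is at least $J^*$. This proves (3). Applying (3) to a clean minimizer with $A=[n]$ gives $J^*\le\min J^{\rm clean}+2\eta n$, which proves (c).

For a fixed host $u$, the value $J^u(U,V,b)-\theta MR(U)$ is the objective of the model $(0,V,b+F_U(u))$. This proves (4). Inequality (5) follows because $\rho-2\eta\ge\rho/2$.

**Fluctuations.** Let $\mathcal N$ be the class of streams whose Frobenius norms have product at most $1$. Let $\Psi$ consist of the functions
$$\psi(i,u)=y_i\,\ell'\Big(y_i\big(B[H_1(u)+H_2(x_i)+H_3(x_i')]+b\big)\Big)\cdot\frac{H(u)-H(x_i)}2,$$
where $H,H_1,H_2,H_3\in\mathcal N$ and $b\in\mathbb R$. Both factors lie in $[-1,1]$.

Poisoning example $i$ changes its loss by
$$D_i=\int_0^1y_i\,\ell'\Big(y_i\big(tF_U(u_i)+(1-t)F_U(x_i)+F_V(x_i')+b\big)\Big)\big(F_U(u_i)-F_U(x_i)\big)\,dt .$$
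By (6), $D_i=2\theta BR(U)\int_0^1\psi_t(i,u_i)\,dt$ for functions $\psi_t\in\Psi$ that depend only on $t$ and the model. Let $Z$ be as in Lemma 1, with $\zeta_i=(i,u_i)$. Simultaneously for all models in the region,
$$\mathbb EJ-J=\sum_{i\in A}(\rho\,\mathbb ED_i-\xi_iD_i)\le2\theta BR(U)\,Z .$$
Set $\beta=1/(4B)$. If $Z<\beta\rho M$, then (5) gives $J>J^*$ whenever $R(U)>0$. The poisoned problem and the reference problem then have the same minimizers, so the learner returns the reference model.

**Complexity of $\Psi$.** On the unit ball, depth-$L$ ReLU networks whose layers have Frobenius norm at most $1$ satisfy $\mathrm{Rad}_j\le(\sqrt{2L\log2}+1)\sqrt j$, at any width [GRS18, Theorem 1]. By homogeneity, $\mathrm{Rad}_j(\mathcal N)\le2\sqrt{Lj}$.

First restrict to $|b|\le8B$. Since $\ell'$ is $\frac14$-Lipschitz, the first factor of $\psi$ has complexity at most
$$\tfrac14\big(6B\sqrt{Lj}+8B\sqrt j\big)\le3B\sqrt{Lj}.$$
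The second factor has complexity at most $2\sqrt{Lj}$. Write their product as $ac=\frac14(a+c)^2-\frac14(a-c)^2$. The map $t\mapsto t^2/4$ is 1-Lipschitz on $[-2,2]$. By contraction, the product has complexity at most $2(3B+2)\sqrt{Lj}\le10B\sqrt{Lj}$.

Clipping an arbitrary $b$ to $[-8B,8B]$ changes $\psi$ by at most $e^{-5B}\le\beta/32$. Indeed, when clipping occurs, the old and new arguments of $\ell'$ have the same sign and magnitude at least $5B$. Therefore
$$\mathrm{Rad}_j(\Psi)\le10B\sqrt{Lj}+\frac{\beta j}{32}\le\frac{\beta j}{16}+\frac{800LB^2}{\beta}.$$
Lemma 1 bounds the failure probability by $\exp\big(100LB^2-\rho M/(512B^2)\big)$. Multiplying by $3\sqrt p$ proves (b). ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Minimizers exist because the objective is continuous and coercive. We have $\frac12(\gamma^2+\|U\|^2)\ge\|\gamma U\|$, and equality can be attained without changing $\gamma U$. So, with $\bar U=\gamma U$ and $\bar V=\gamma'V$, we may use the penalty $\|\bar U\|+\|\bar V\|+\frac12\|w\|^2$. At a minimizer, $\bar U=0$ forces $\gamma=0$ and $U=0$.

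Let $\ell_0=\max_y\ell(0,0,y)$. All minimizers lie in the compact region where the penalty is at most $\ell_0/\theta$.

Put $\kappa=1-\eta$. On clean data, replacing $(\bar U,\bar V)$ by $(\bar U+\kappa\bar V,0)$ preserves the loss and lowers the penalty by at least $\eta\|\bar V\|$. This proves (a). Replacing it instead by $(0,\bar V+\bar U/\kappa)$ proves (3) with $R(U)=\|\bar U\|$, and hence (c). For the host $0$, the loss does not involve $\bar U$. This gives (4), and hence (5).

For parameters in the compact region with $\bar U\ne0$, define
$$\psi(x,y)=\frac{\ell(\kappa\bar Vx,w,y)-\ell(\bar Ux+\kappa\bar Vx,w,y)}{K_0\|\bar U\|}.$$
Since $\ell$ is locally Lipschitz, we can choose $K_0\ge1$ so that $|\psi|\le1$ for all $\|x\|\le1$ and $\kappa\in[0,1]$. Let $\Psi$ be the class of all these functions.

The subgraphs of the functions in $\Psi$ are defined by a single first-order formula over $(\mathbb R,+,\times,<,\exp)$ with real parameters. Every such family of sets has finite VC dimension [Wil96; Las92]. Call this dimension $D$. A class of $[-1,1]$-valued functions whose subgraphs have VC dimension $D$ has $\mathrm{Rad}_j=O(\sqrt{Dj})$ [VW96, Theorem 2.6.7 and Corollary 2.2.8].

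Lemma 1 therefore applies with $\beta=\theta/(2K_0)$ and $K=O(D/\beta)$, neither of which depends on the data. We have $\mathbb EJ-J\le K_0\|\bar U\|Z$. So $Z<\beta\rho M$ and (5) force $\bar U=0$ at every minimizer. This proves (b). ∎

**Proof of Theorem 3.** On clean data the two channels have equal scores, so the first is always chosen. The reference run makes the same choices on the second channel.

Fix a round of the reference run. Its residuals $r_i$ do not depend on $\xi$. Let $c_h=\sum_{i\in A}r_ih(x_i)$ and $c_*=\max_h|c_h|$. On the poisoned first channel, the correlation of $h$ with these residuals is
$$(1-\rho)c_h-\sum_{i\in A}(\xi_i-\rho)r_ih(x_i).$$
The last sum has independent centered terms bounded by $1$, and variance at most $\rho M$. By Bernstein's inequality, its magnitude is below $\theta\rho M$ except with probability $2e^{-3\theta^2\rho M/8}$.

Suppose this holds for every $h$ and every round. Then all first-channel scores are below $(1-\rho)c_*+\rho\theta M\le\max(c_*,\theta M)$. Such a candidate is never selected and never prevents stopping. By induction, the poisoned run equals the reference run. A union bound and the factor $3\sqrt p$ complete the proof. ∎

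## D Proofs for Section 4

We will use the ratio
$$\frac{\pi_m(j+1)}{\pi_m(j)}=\frac{(p-j)(m-j)}{(j+1)(n-p-m+j+1)}. \tag{7}$$
On the support of $\pi_m$ it decreases in $j$, and it is at least $1$ when $j+1\le\rho m$.

**Proof of Corollary 1.** Let $s^0$ denote strengths computed from the reference models. These do not depend on the attack. Let $Q_m$ be the fraction of sets of size $m$ on which the trained and reference models differ. For $m\in\mathcal M$ we have $\mathbb EQ_m\le\varepsilon$.

Conditioning on an event of probability at least $\pi_*$ increases this fraction by a factor of at most $1/\pi_*$. Using the expression for $g_\Phi$ in terms of $\bar f_\Phi$, we obtain
$$|s_\Phi(m,k)-s^0_\Phi(m,k)|\le4\Gamma Q_m/\pi_*$$
for every $\Phi$ and every typical pair. Since $\mathbb E\,s_P^0(m,k)=0$ by (1), the first claim follows.

By Markov's inequality, $8\Gamma Q_m/\pi_*<\delta$ for all $m\in\mathcal M$, except with probability $8\Gamma n\varepsilon/(\pi_*\delta)$. On that event, a set that is strongest with gap $\delta$ is the unique maximizer of $s^0$. There are at most $np$ typical pairs, and each has at most one unique maximizer. The uniform set $P$ is among these with probability at most $np/\binom np$.

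Finally, let $k=\rho m$ be an integer in $[1,p-2]$. The integer $r=n-p-m+k=(n-p)(n-m)/n$ is positive, and $(p-k)(m-k)=kr$. At $j=k$, the ratio (7) equals $kr/((k+1)(r+1))\in[1/4,1)$. So $k$ is a mode of $\pi_m$, which gives $\pi_m(k)\ge1/(p+1)$ and $\pi_m(k+1)\ge1/(4p+4)$. ∎

**Proof of Corollary 2.** The outputs and hidden activations of a reference model do not depend on the first channel. Neither do its parameter gradients, because in both network architectures the first channel's contribution is of second order in weights that are all zero. So everything that the defense sees from a reference model is independent of the attack.

Fix the defense's coins, and run it with reference models as answers. This produces queries $A_1,\dots,A_T$ and an output that do not depend on $P$ or the hosts. With probability at least $1-T\varepsilon$, the true learner returns the reference model on all of these queries. By induction, the real execution is then identical to the simulated one. This proves (b).

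For (a), a fixed set of at most $q$ examples contains at most a $q/n$ fraction of $P$ in expectation. It equals $P$ with probability at most $\binom np^{-1}$. ∎

**Proof of Proposition 1.** Train on independent uniform subsets of size $m$. Among the models with zero weights on the second channel, return the one most accurate on the poisoned dataset.

A subset misses $P$ with probability $\pi_m(0)\ge(1-2\rho)^m\ge e^{-4\rho m}$. In an infinite sequence of draws, the first such subset is uniformly distributed, because $P$ is uniform. It appears within the allotted runs with probability at least $1-e^{-3}>0.95$. Its model has zero weights on the second channel, and has clean accuracy at least $a$ with probability at least $0.9$.

Every model's accuracies on the clean and poisoned datasets differ by at most $\rho$. So the selected model has clean accuracy at least $a-2\rho$. ∎

## E Proof of Theorem 4

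**Upper bound.** For $j\in\{k,k'\}$, estimate $g_\Phi(m,j)$ by averaging
$$X=\mathbf 1\{|A\cap\Phi|=j\}\,\bar f_\Phi(A)/\pi_m(j)$$
over $T$ independent uniform sets $A$ of size $m$. The estimate is unbiased. By (7), $\pi_m(k')\ge\pi_m(k)$, so both $|X|$ and $\mathbb EX^2$ are at most $1/\pi_m(k)$.

Since $\delta\le4$, Bernstein's inequality bounds the probability of an error of at least $\delta/4$ by $2\exp(-T\pi_m(k)\delta^2/64)$. Take a union bound over the $2\binom np$ estimates. For the stated $T$, all errors are below $\delta/4$ with probability $0.99$. Then $P$ uniquely maximizes the estimate of $\Delta_\Phi$.

**The example.** Put $\lambda=m-k-\frac34$ and $\kappa=\lambda/(m-\frac14)$. Take arbitrary labels $y_i=\pm1$. Clean inputs are $(y_i,\kappa y_i)$, so poisoned inputs are $(0,\kappa y_i)$. The learner minimizes the summed hinge loss plus $\lambda(|w_1|+|w_2|)$. This is a network with input gains, where $w_1=\gamma U$, $w_2=\gamma'V$, $m_0=n$ and $\theta=\lambda/n$.

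Write $a=w_1$, $c=\kappa w_2$ and $j=|A\cap P|$. The objective is
$$(|A|-j)(1-a-c)_++j(1-c)_++\lambda|a|+(m-\tfrac14)|c| .$$
Raising a negative coordinate to zero improves it. If $a,c\ge0$ and $a+c>1$, it improves when we slightly lower $a$, or lower $c$ if $a=0$. So all minimizers lie in the triangle $a,c\ge0$, $a+c\le1$. The objective is affine there, with the following vertex values.

| $(a,c)$ | Objective | Clean margin | Poisoned margin |
|---|---|---|---|
| $(0,0)$ | $\lvert A\rvert$ | 0 | 0 |
| $(1,0)$ | $m-k-\frac34+j$ | 1 | 0 |
| $(0,1)$ | $m-\frac14$ | 1 | 1 |

The three values are distinct modulo $1$, so the minimizer is a unique vertex. The vertex $(1,0)$ wins exactly when
$$|A\cap P|\le k\quad\text{and}\quad|A\setminus P|\ge m-k. \tag{8}$$
Otherwise the learner returns the reference model, whose margin on every example is $\mathbf 1\{|A|\ge m\}$.

**Property 1.** When $|A|=m$, clean margins equal $1$ and poisoned margins equal $\mathbf 1\{j>k\}$. So $\Delta_P=1$. In Definition 1, a clean member of $\Phi$ contributes $0$ to $\Delta_\Phi$, and a poisoned member contributes at most $1/p$.

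**Property 4.** Given $A$, fix a set $A'$ of size $m$ that contains $A$ or is contained in it. In either case, (8) implies $|A'\cap P|\le k$. By (7), this has probability
$$\sum_{j\le k}\pi_m(j)\le(k+1)\pi_m(k).$$
The lower bound on the number of runs follows from Corollary 2(a), since $\binom np\ge6$.

**Property 2.** By symmetry, the same bound on the probability of (8) holds for a fixed $P$ and a uniform $A$ of any size $m'\ge1$. The datamodel whose entries all equal $\mathbf 1\{m'\ge m\}/m'$ is exact unless (8) holds, and its error is never more than $1$.

**Property 3.** Let $|A|=m'=\alpha n$, and let $j\in\{\rho m',\rho m'+1\}$. If $m'\ge m$, then $j\ge\rho m>k$. If $m'<m$, then $m'-j<m-\rho m<m-k$. So (8) fails at both counts, and $s_P(m',\rho m')=0$. By (1), some other feature has nonnegative strength. Hence $P$ is not strongest with any positive gap. ∎
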